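\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lin}{\mathrm{LIN}}
\newcommand{\Min}{\mathrm{MIN}}
\newcommand{\Uniq}{\mathrm{UNIQUE}}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\spn}{span}

\title{On the smallest network equivalent to a\\ Feed Forward Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
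\maketitle

\begin{abstract}
We determine the complexity of lossless compression: given a ReLU network, does a network with fewer nonlinear neurons, of any depth and shape, compute the same function? For every ring of weights $\Lambda\subset\R$, we prove that this question is polynomial-time equivalent to deciding sentences $\exists\theta\in\Lambda^m\,\forall x\in\R^d\,\Phi(\theta,x)$ whose inequalities are linear in $x$. With real weights it is therefore both $\Sigma_2^p$-hard and $\exists\R$-hard. With integer or dyadic weights it is undecidable. Deciding whether a minimal network has unique hidden features is complete for the complementary real class. The proof describes the features of every smallest network for a suitable function.
\end{abstract}

\section{Introduction}

A trained neural network is often larger than its function requires. Its nonlinear neurons are especially costly, since each one is a case distinction for a verifier \cite{katz}. This has led to methods for \emph{lossless compression}, which remove neurons while keeping the function exactly \cite{serra}. To know what such methods can achieve, one has to understand the smallest members of a class of equivalent networks.

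Valluri and Campbell \cite{vc} showed that the networks of a fixed architecture computing a given function form a semialgebraic set. Their proof rests on the fact that a maximum of affine functions has a unique minimal representation, and they asked how these sets can be computed. Much is now known about the symmetries of such sets \cite{pl,glr,zb}. Most architectures have parameters that are determined by their function \cite{gm}, and equivalence can be tested in polynomial time for generic three-layer networks with a bottleneck \cite{ggm}. The question of depth has also been settled, since every ReLU network is equivalent to one with two hidden layers \cite{two}.

Less is known about the smallest \emph{size}. Wurm \cite{wurm} studies the complexity of equivalence and of removing neurons. Farrugia-Roberts \cite{far} treats compression of hyperbolic tangent networks with one hidden layer. Fitting a prescribed architecture to data is $\exists\R$-complete \cite{akm,bert}. In compression, however, the competing network may have any architecture, so a hardness proof needs an exact lower bound against all of them. The same obstacle is familiar for Boolean functions. There, minimization motivated the polynomial hierarchy \cite{ms}, and it was proved $\Sigma_2^p$-complete for formulae only decades later \cite{umans,bu}. To our knowledge the case of Boolean circuits is still open.

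In this paper we settle the problem for ReLU networks with arbitrary connections. Deciding whether even one neuron can be saved is exactly as hard as a natural existential--universal fragment of the theory of the reals. If the weights have to be integers or binary fractions, then no algorithm decides it. We also show that the minimal representation of a network, unlike that of a maximum, may or may not have unique features, and that deciding this is as hard as compression. Our formulation over an arbitrary ring follows Shitov's theorem on tensor rank \cite{shitov}.

Section 2 introduces the sentences in question and turns them into conditions on linear forms. Section 3 defines networks and proves three lemmas about them. In Section 4 we construct a function whose smallest networks encode the solutions of these conditions, and we deduce the main theorem, Theorem \ref{main}.

\section{Linear Sentences}

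Throughout, $\Lambda$ is a subring of $\R$ containing $1$. We write $z^+=\max\{z,0\}$, coordinate-wise for vectors, and $\one=(1,\dots,1)$. Integers are written in binary, and reductions are polynomial-time many-one reductions.

\begin{definition}
A \emph{linear sentence} has the form
$$\exists\theta\in\Lambda^m\ \forall x\in\R^d\ \Phi(\theta,x),$$
where $\Phi$ is a Boolean combination of strict and weak inequalities comparing expressions $P_0(\theta)+\sum_jP_j(\theta)x_j$ with $0$. The $P_j$ are integer polynomials given by arithmetic expressions. We denote by $\Lin(\Lambda)$ the problem of deciding whether such a sentence is true.
\end{definition}

\begin{example}\label{ex}
The condition that given half-spaces cover $\R^d$, which expresses redundancy in \cite{vc}, has the form $\forall x\,\Phi(\theta,x)$. With no universal variables, $\Lin(\R)$ is the existential theory of the reals, which defines the class $\exists\R$. A quantified Boolean formula with prefix $\exists\forall$ becomes a linear sentence when its variables are replaced by the atoms $\theta_i>0$ and $x_j>0$. Hence $\Lin(\Lambda)$ is $\Sigma_2^p$-hard for every $\Lambda$.
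\end{example}

A \emph{program} is a sequence of steps, each of which forms an integer linear combination of variables and earlier results, or takes a positive part. Programs can compute maxima, minima and absolute values. Their functions are positively homogeneous.

\begin{definition}[System of forms]
A \emph{system of forms} consists of integers $1\le n<k$ and a program computing a function $\rho:\R^k\to[0,\infty)$. A \emph{solution} is a tuple $v=(v_1,\dots,v_k)$ of linear forms on $\R^n$ with nonnegative coefficients such that
$$v_j(h)=h_j\quad(1\le j\le n),\qquad \rho(v(h))=0\quad\text{for all }h\ge0 .$$
It is a solution \emph{over $\Lambda$} if its coefficients lie in $\Lambda$.
\end{definition}

\begin{proposition}\label{forms}
From a linear sentence one can compute in polynomial time a system of forms with the following properties.
\begin{itemize}
\item[(1)] The tuple $v^0=(h_1,\dots,h_n,0,\dots,0)$ is a solution.
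\item[(2)] Every other solution has $v_k=h_1$.
\item[(3)] A solution $v\ne v^0$ over $\Lambda$ exists if and only if the sentence is true over $\Lambda$.
\end{itemize}
\end{proposition}

\begin{proof}
We first remove the strict inequalities. Write $\neg\Phi$ using $\land$, $\lor$ and atoms $P\ge0$, $P>0$. Homogenize in $x$ with a new variable $x_0$ and conjoin $x_0>0$. Then replace every strict atom $P>0$ by $P-\eta\ge0$, where $\eta$ is another new variable. The atoms now read $\ell_i(\xi)\ge0$, where $\xi=(\eta,x_0,x)$ and the $\ell_i$ are linear forms whose coefficients are polynomials in $\theta$. Reading $\land$ as $\min$ and $\lor$ as $\max$, the formula becomes $\Psi(\ell(\xi))\ge0$ for a program $\Psi$.

By scaling, $\neg\Phi(\theta,\cdot)$ is satisfiable if and only if $\Psi(\ell(\xi))\ge0$ for some $\xi$ with $\eta=1$. A piece-wise linear function that is bounded above attains its supremum. Therefore $\forall x\,\Phi(\theta,x)$ holds if and only if there is a nonnegative $M\in\Lambda$ with
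\begin{equation}\label{closed}
\min\{\eta,\ \eta+\Psi(M\ell(\xi))\}\le0\qquad\text{for all }\xi .
\end{equation}

Next we represent each $\theta_i$, and each intermediate value in the computation of the coefficients of $M\ell$, as a difference of two nonnegative numbers. This gives nonnegative unknowns in $\Lambda$, one of which is $M$, subject to equations of the types $a=c$, $a+a'=a''$ and $aa'=a''$. Here $c$ is a nonnegative integer. Each coefficient of $M\ell$ is a difference of two unknowns.

Let $\xi$ have coordinates $\xi_1,\dots,\xi_D$. Put $n=2D$ and $\xi_j=h_{2j-1}-h_{2j}$, so that $\xi$ ranges over $\R^D$ as $h$ ranges over the nonnegative orthant. For linear forms $y,y'$ write $y\sim y'$ if $|y|+|y'|-|y+y'|$ vanishes on the orthant, that is, if $yy'\ge0$ there. Suppose $y'$ takes both signs on the orthant. Then $y\sim y'$ if and only if $y$ is a nonnegative multiple of $y'$, because $y$ has to vanish on an open part of the hyperplane $y'=0$.

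For every unknown $a$ and every $j$, introduce a form $[a,j]$, defined as the difference of two new forms $v_i$. Require
$$[a,j]\sim\xi_j,\qquad [a,1]+[a,j]\sim\xi_1+\xi_j .$$
These conditions say that $[a,j]=a\xi_j$ for one number $a\ge0$. In the manner of von Staudt's constructions, the three types of equations become
$$[a,1]=c\,\xi_1,\qquad [a,1]+[a',1]=[a'',1],\qquad [a,1]+[a'',2]\sim\xi_1+[a',2].$$
Each $M\ell_i(\xi)$ is a signed sum of forms $[a,j]$, so we may also require \eqref{closed}. Finally, add a last form $v_k$ and require $v_k=h_1$.

Each requirement says that a nonnegative function of $v(h)$, given by a program, vanishes for all $h\ge0$. Let $\rho'$ be the sum of these functions and put
$$\rho=\min\Big\{\rho',\ \sum_{i>n}|v_i|\Big\}.$$
Then (1) holds. For a solution $v\ne v^0$, the second entry of the minimum is positive on the open orthant. So $\rho'(v(h))$ vanishes there, and by continuity on the closed orthant. This gives (2) and (3).
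\end{proof}

A network will have access to a form $v_i$ only through a neuron $(t_i-v_i)^+$. We therefore express the condition $\rho(v)=0$ by inequalities that are linear in such neurons.

Compute from the program an integer $K\ge1$ that is a Lipschitz constant of $\rho$ for the $1$-norm. Let $I=\{0,\dots,k\}$. For $t\in\R^I$ put
$$\mu(t)=\rho(t_1,\dots,t_k)+K\sum_{i\ge1}t_i .$$
This function is nondecreasing in each variable and $2K$-Lipschitz. We define \emph{tests} $(L_a,m_a)$, indexed by $T=I\cup\{\flat,\sharp\}$, as follows:
\begin{align*}
L_i(u)&=u_i, & m_i(t)&=t_i^+\qquad(i\in I),\\
L_\flat(u)&=K\sum_{i\ge1}u_i-u_0, & m_\flat(t)&=\max\Big\{K\sum_{i\ge1}t_i-t_0,\ K\sum_{i\ge1}t_i^+-K\min_{i\ge1}t_i^+\Big\},\\
L_\sharp(u)&=u_0-2K\sum_{i\ge1}u_i, & m_\sharp(t)&=(t_0-\mu(t))^+ .
\end{align*}

\begin{lemma}\label{tests}
For a vector $v\in\R^I$ the following are equivalent.
\begin{itemize}
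\item[(1)] $v\ge0$, $\ v_0=K\sum_{i\ge1}v_i$ and $\rho(v_1,\dots,v_k)=0$.
\item[(2)] $L_a((t-v)^+)\le m_a(t)$ for all $a\in T$ and all $t\in\R^I$.
\item[(3)] The same inequalities hold for all $t\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
All sums are over $i\ge1$. Assume (1) and put $u=(t-v)^+$. Clearly $u_i\le t_i^+$ for $i\in I$. If $t_i\ge v_i$ for every $i\ge1$, then
$$L_\flat(u)\le K\sum(t_i-v_i)-(t_0-v_0)=K\sum t_i-t_0 .$$
Otherwise some $u_i$ with $i\ge1$ is zero, and $L_\flat(u)$ is at most the second entry of $m_\flat(t)$. Finally, $\mu(t)\le\mu(v+u)\le v_0+2K\sum u_i$. Hence $u_0\le(t_0-\mu(t))^++2K\sum u_i$. This proves (2), which implies (3).

Assume (3). The tests $i\in I$ at $t=0$ give $v\ge0$. The test $\flat$, with $t_0=v_0$ and $t_1=\dots=t_k$ large, gives $v_0\le K\sum v_i$. The test $\sharp$, with $t_0=\mu(v)$ and $t_i=v_i$ for $i\ge1$, gives $\mu(v)\le v_0$. Since $\rho\ge0$, we obtain (1).
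\end{proof}

\section{Neural Networks}

In this section we fix the model and prove the general facts about it that we need.

\begin{definition}
A \emph{neural network} $\N$ of \emph{size} $S$ on $\R^d$ is a sequence of \emph{neurons} $g_i=z_i^+$, $1\le i\le S$, together with a list of outputs. Each \emph{pre-activation} $z_i$ is an affine function of the inputs and of $g_1,\dots,g_{i-1}$. Each output is an affine function of the inputs and all neurons. The network is \emph{over $\Lambda$} if all its coefficients lie in $\Lambda$. Its \emph{depth} is the largest number of neurons on a path of nonzero weights.
\end{definition}

\begin{remark}\label{layered}
A layer $\max\{Wx+b,t\}$ of \cite{vc} equals $t+(Wx+b-t)^+$, so layered networks are networks in our sense. Conversely, our networks can be written in layers if linear units, with threshold $-\infty$, are allowed as in \cite{znl}. The size counts the nonlinear units. A program is an integer network without biases.
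\end{remark}

\begin{definition}
Two networks are \emph{equivalent} if they compute the same function. The least size of a network over $\Lambda$ computing $f$ is denoted by $\size_\Lambda(f)$. A network computing $f$ is \emph{minimal} if its size is $\size_\R(f)$. The \emph{feature space} $V(\N)$ is the real vector space of functions spanned by the affine functions and the neurons of $\N$.
\end{definition}

Two networks have the same feature space when the activations of each are affine functions of the input and the activations of the other. This is a form of linear identifiability \cite{rmk}. Since $(-z)^+=z^+-z$, a pre-activation may be multiplied by any nonzero real number, and the later weights adjusted, without changing the function or the feature space.

\begin{example}
The network $(x^+-y^+)^+$ has size $3$, and it is equivalent to $(x-y^+)^+$. The networks $x^++(y-x^+)^+$ and $y^++(x-y^+)^+$ both compute $\max\{0,x,y\}$. They are minimal, and their feature spaces differ.
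\end{example}

\begin{remark}\label{germ}
Fix a point $p$. The one-sided directional derivative of $\varphi\in V(\N)$ at $p$ is a homogeneous piece-wise linear function $\varphi'$, and $\varphi(p+e)=\varphi(p)+\varphi'(e)$ for small $e$. Let $D_p$ be the linear map sending $\varphi$ to the class of $\varphi'$ modulo linear functions. Its kernel consists of the features that are affine near $p$.

Call a neuron \emph{new at $p$} if its image under $D_p$ is not in the span of the images of the earlier neurons. The number of new neurons is the rank of $D_p$. A new neuron $z^+$ has $z(p)=0$, so its derivative is $(z')^+$. Thus the derivatives of the new neurons form a network without biases, which computes $\varphi'$ for every $\varphi\in V(\N)$.
\end{remark}

The first lemma gives a function whose smallest network is unique.

\begin{lemma}\label{pyramid}
Let $\tau_0,\dots,\tau_m$ be independent linear forms on $\R^d$, and let
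$$G=\Big(\tau_0-\sum_{i=1}^m\tau_i^+\Big)^+ .$$
A network without biases computing $G$ has at least $m+1$ neurons. If it has exactly $m+1$, then its pre-activations are nonzero multiples of $\tau_1,\dots,\tau_m$, in some order, followed by a nonzero multiple of $\tau_0-\sum_{i\ge1}\tau_i^+$.
\end{lemma}

\begin{proof}
Let $P$ be the convex cone $\{\tau_0\ge\sum_{i\ge1}\tau_i^+\}$. For $\varepsilon\in\{\pm1\}^m$, let $P_\varepsilon$ be the part of $P$ where $\varepsilon_i\tau_i\ge0$ for all $i\ge1$. The gradients of $G$ on these cones are nonzero and distinct, and $G$ vanishes outside $P$.

Write the vector of pre-activations as $z=Ax+Lz^+$, with $L$ strictly lower triangular. Translation by an element of $\ker A$ changes $G$ by a constant, so it preserves each $P_\varepsilon$. Hence all $\tau_i$ vanish on $\ker A$, and $A$ has at least $m+1$ rows.

Suppose it has exactly $m+1$. Then the neurons depend only on $\tau$. We may therefore take $\tau$ as the input, with standard basis $e_0,\dots,e_m$, and $A$ is invertible. The map $x\mapsto z$ is a bijection whose inverse $z\mapsto A^{-1}(z-Lz^+)$ is linear on each orthant. The images of the orthants form a complete simplicial fan, and all pre-activations and $G$ are linear on its cones. This fan has $2m+2$ rays, one pair for each neuron. Two distinct rays lie in a common cone unless they form a pair.

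Each $P_\varepsilon$ is a union of cones of the fan, so its extreme rays are rays of the fan. This accounts for the $2m+1$ rays through
$$e_0,\qquad -e_i,\qquad e_0+e_i\qquad(1\le i\le m).$$
They all lie in $P$. Since the fan is complete, the last ray lies outside $P$. Thus $P_\varepsilon$ contains only $m+1$ rays of the fan, and it is a single cone. It follows that $e_0$ is paired with the last ray, and that $-e_i$ is paired with $e_0+e_i$.

Label the pre-activations $z_0,\dots,z_m$ according to these pairs. Each vanishes on all rays outside its own pair. So on $P$ the function $z_0$ is a nonzero multiple of $\tau_0-\sum\tau_i^+$, and for $i\ge1$ the function $z_i$ is a nonzero combination of $\tau_i$ and $\tau_i^+$.

Now take the neurons in their order in the network. Suppose the pre-activations so far are multiples of the $\tau_j$ with $j\in J$. The next one is a linear function plus a combination of the $\tau_j^+$ with $j\in J$. The functions $\tau_0,\dots,\tau_m,\tau_1^+,\dots,\tau_m^+$ are linearly independent on $P$. Hence, if the next pre-activation is $z_i$ with $i\ge1$, it is a multiple of $\tau_i$ everywhere. If it is $z_0$, then $J=\{1,\dots,m\}$ and $z_0$ has the stated form everywhere.
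\end{proof}

The second lemma replaces a program by one layer of neurons, using the usual complementarity encoding of a ReLU and a penalty.

\begin{lemma}\label{flat}
Given a program for finitely many functions $\widehat m_a:\R^I\to\R$, one can compute in polynomial time functions $M_a(t,r,s)$ such that
$$\min_{r,s}M_a(t,r,s)=\widehat m_a(t).$$
Here $r\in\R^I$, and $s$ has coordinates $s_i$ for $i\in I$ along with further coordinates. Each $M_a$ is an integer combination of the variables, the functions $(t_i-r_i)^+$ and $(r_i-s_i)^+$, and positive parts of integer linear forms in $s$.
\end{lemma}

\begin{proof}
View the program as a network with $N$ neurons and weights of absolute value at most $W$. Add a coordinate $s_\nu$ for each neuron $\nu$. Substituting the coordinates of $s$ for the inputs and neurons turns the pre-activations and outputs into linear forms $z_\nu(s)$ and $l_a(s)$. The function
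$$\pi(\alpha,\beta)=\min\{\alpha,\beta\}+2(-\alpha)^++2(-\beta)^+$$
is at least $|\min\{\alpha,\beta\}|$, and it vanishes when $\min\{\alpha,\beta\}=0$. Put
$$\Pi=\sum_{i\in I}\big(|t_i-r_i|+|r_i-s_i|\big)+\sum_\nu\pi\big(s_\nu,\ s_\nu-z_\nu(s)\big).$$
The term for $\nu$ is at least $|s_\nu-z_\nu(s)^+|$. By induction on the neurons, the $1$-norm distance from $s$ to the true values of the inputs and neurons at $t$ is at most $(1+W)^N\Pi$. Hence $M_a=l_a(s)+(1+W)^{N+1}\Pi$ is at least $\widehat m_a(t)$. Equality holds when $r=t$ and $s$ consists of the true values.
\end{proof}

The third lemma merges several outputs into one at an exactly known cost. Its proof is a real version of gate elimination from Boolean complexity.

\begin{lemma}\label{scalar}
Let $f=(f_1,\dots,f_e)$ be computed by a network, let $S\ge0$, and put $C=S+1$. With new inputs $y_{cl}$, define
$$F(x,y)=\sum_{c=1}^C\sum_{l=1}^e\big(y_{cl}+f_l(x)\big)^+ .$$
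\begin{itemize}
\item[(1)] $\size_\Lambda(F)\le Ce+S$ if and only if $\size_\Lambda(f)\le S$.
\item[(2)] If $\size_\R(f)=S$, then $\size_\R(F)=Ce+S$. Every minimal network for $F$ then consists of a minimal network for $f$ and $Ce$ neurons whose pre-activations are nonzero multiples of the functions $y_{cl}+f_l$.
\end{itemize}
\end{lemma}

\begin{proof}
The upper bounds are clear. For the converse we eliminate the new inputs one at a time.

Let $y=y_{cl}$ tend to $+\infty$ or to $-\infty$, with the other inputs fixed. By induction, each pre-activation is eventually $\lambda y+\zeta$, where $\lambda\in\Lambda$ is a constant and $\zeta$ does not depend on $y$. If $\lambda\ne0$, the neuron eventually equals its pre-activation or zero, and we remove it. The neurons $\zeta^+$ with $\lambda=0$ form a network over $\Lambda$ in the other inputs. It computes the old output with the summand $(y+f_l)^+$ replaced by $f_l$ or by $0$. It also computes every function independent of $y$ that was an affine function, over $\Lambda$, of the old inputs and neurons.

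Say that $y$ \emph{touches} a neuron if a path of nonzero weights leads from $y$ to it. The output is not affine in $y$, so some neuron is touched. The first one is $g=(\lambda y+\zeta)^+$ with $\lambda\ne0$, and it is removed in either direction.

Suppose a second neuron is touched. Its pre-activation is $\alpha y+\beta g$ plus untouched terms, with $(\alpha,\beta)\ne(0,0)$. Its slopes at the two ends are $\alpha$ and $\alpha+\beta\lambda$, which are not both zero. So one of the two directions removes at least two neurons.

Suppose instead that only $g$ is touched. The output is $\alpha y+\beta g$ plus terms independent of $y$. Comparing its kink with that of $(y+f_l)^+$ gives $\zeta=\lambda f_l$ and $\beta|\lambda|=1$. So $f_l=\pm\beta\zeta$ is an affine function, over $\Lambda$, of the current inputs and neurons.

Start with a network for $F$ of size at most $Ce+S$, and treat the groups $c=1,\dots,C$ in turn. If some variable of the current group touches two neurons, eliminate it first. The group then removes at least $e+1$ neurons. This cannot happen for all groups, since $C>S$. So for some group every variable touches exactly one neuron, and from then on the network computes all the $f_l$. Every group removes at least $e$ neurons, so at most $S$ remain at the end. This proves (1).

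If $\size_\R(f)=S$, the same count gives $\size_\R(F)=Ce+S$. In a minimal network no $y_{cl}$ touches two neurons, since otherwise we could start with it and end with fewer than $S$ neurons. So each $y_{cl}$ touches one neuron, whose pre-activation is a multiple of $y_{cl}+f_l$. These neurons are distinct and feed no other neuron. The remaining $S$ neurons therefore compute $f$.
\end{proof}

\section{Characterizing Minimal Neural Networks}

In this section we attach a function $f$ to a system of forms and determine the feature space of every smallest network for $f$. Most neurons of our network are listed among the outputs, so any equivalent network must contain them in its feature space. Lemma \ref{pyramid} accounts for the others. The forms $v_i$ are the only freedom that remains, and the tests of Lemma \ref{tests} constrain them.

Fix a system of forms with a solution $v^0$. Extend each solution by the form $v_0=K\sum_{i\ge1}v_i$. For $a\in T$ put
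$$\widehat m_a(t)=m_a(t)-Kk\,\big(-\max_{i\in I}t_i\big)^+ .$$
From the definitions, $m_a(-\one)\le Kk-1$. Hence
\begin{equation}\label{mhat}
\widehat m_a(t)=m_a(t)\ \text{ if some }t_i\ge0,\qquad \widehat m_a(-\lambda\one)\le-\lambda\ \text{ for }\lambda\ge0 .
\end{equation}
Let $M_a(t,r,s)$ be given by Lemma \ref{flat}, and put $A=T\cup\{*\}$. The inputs of our network are $x\in\R^n$, two scalars $w$ and $b$, the vectors $t,r,s$, and $q\in\R^A$. We write $h=x^+$ and
$$B(x,b)=b-\sum_{j=1}^n\big((x_j+b)^+-x_j^+\big)-n(-b)^+ .$$
Each summand lies between $0$ and $b$. It follows that
\begin{equation}\label{bonus}
\begin{gathered}
B\le0\ \text{ if some }x_j\ge0,\qquad B\le b\ \text{ if }b\le0,\\
B=0\ \text{ if }b=0,\qquad B=b\ \text{ if }b\ge0\text{ and }x\le-b\one .
\end{gathered}
\end{equation}

\begin{definition}[The network $\N(v)$]
Let $\cH$ be the set consisting of the hyperplanes
$$x_j=0,\quad x_j+w=0,\quad x_j+b=0,\quad b=0,\quad q_a=0,\quad t_i=r_i,\quad r_i=s_i,$$
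and the hyperplanes in $s$ that occur in the functions $M_a$. The first layer has one neuron for each member of $\cH$, namely the positive part of a primitive integer form defining it. For a solution $v$, the second layer consists of the neurons
$$u_i=\big(t_i-v_i(h)\big)^+\qquad(i\in I).$$
The third layer consists of the neurons $o_a=(Z_a-q_a^+)^+$ for $a\in A$, where
\begin{align*}
Z_a&=L_a(u)-M_a(t,r,s)+B(x,b)\qquad(a\in T),\\
Z_*&=w-\sum_{j=1}^n(x_j+w)^+-\sum_{i\in I}u_i .
\end{align*}
The outputs are the neurons of the first layer, the neurons $u_1,\dots,u_n$, and all $o_a$.
\end{definition}

This network has no biases, it is over $\Lambda$ whenever $v$ is, and its size is
$$S=|\cH|+|I|+|A| .$$
Let $E$ be the span of the affine functions and the first layer. We will use that the members of $\cH$ cut the subspace $\{t=0\}$ in distinct hyperplanes.

\begin{lemma}\label{same}
All solutions $v$ give equivalent networks $\N(v)$.
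\end{lemma}

\begin{proof}
It suffices to show that $Z_a^+$ does not depend on $v$. If $x\le0$ then $u=t^+$, and if $t\le0$ then $u=0$. At any other point some $x_j$ and some $t_i$ are positive. There $Z_*\le-x_j<0$. For $a\in T$, equations \eqref{mhat} and \eqref{bonus} and Lemma \ref{tests} give $Z_a\le L_a(u)-m_a(t)\le0$.
\end{proof}

Denote the common function of these networks by $f$.

\begin{theorem}\label{rigid}
Let $\N$ be a network over $\Lambda$, of any depth, which computes $f$ with at most $S$ neurons. Then $\N$ has exactly $S$ neurons, and $V(\N)=V(\N(v))$ for a solution $v$ over $\Lambda$. Moreover, if $l$ is a linear form and $(t_i-l(h))^+\in V(\N)$, then $l=v_i$.
\end{theorem}

\begin{proof}
Write $V=V(\N)$. The symbols $u_i$, $Z_a$ and $o_a$ refer to $\N(v^0)$. Observe that
\begin{equation}\label{positive}
Z_a>0\ \text{ for all }a\in A\ \text{ near }\ x=-2\cdot\one,\ \ w=b=1,\ \ (t,r,s)=0 .
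\end{equation}
Wherever $Z_a>0$, the function $o_a$ has a kink in the variable $q_a$ at the positive value $Z_a$. No element of $E$, and no other $o_{a'}$, has a kink in $q_a$ at a positive value.

\medskip
\noindent\emph{Step 1: counting the neurons.}
The space $V$ contains the outputs, so it contains
$$U=E+\spn\{o_a:a\in T\}.$$
Modulo affine functions, $U$ has dimension $|\cH|+|A|-1$, because its generators have distinct kinks.

Choose a point $p$ on no member of $\cH$ such that
$$t=0,\qquad q_*=w>0,\qquad x_j+w<0\ \text{ for all }j,\qquad q_a>Z_a^+\ \text{ for }a\in T .$$
Near $p$ every element of $U$ is affine, and $o_*=(w-q_*-\sum_it_i^+)^+$. By Remark \ref{germ} and Lemma \ref{pyramid}, the map $D_p$ has rank at least $|I|+1$ on $V$. Hence $V$ has dimension at least $S$ modulo affine functions.

It follows that $\N$ has exactly $S$ neurons, that $\ker D_p=U$, and that exactly $|I|+1$ neurons are new at $p$. Lemma \ref{pyramid} determines the derivatives of their pre-activations. After multiplying these pre-activations by nonzero scalars, we obtain elements of $V$ of the form
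$$\tilde u_i=(t_i+\kappa_i)^+\quad(i\in I),\qquad g=\Big(\omega-\sum_i\tilde u_i\Big)^+ .$$
Here $\kappa_i,\omega\in U$, and near $p$ we have $\kappa_i=0$ and $\omega=w-q_*$. Since $g=o_*$ near $p$,
\begin{equation}\label{split}
g-o_*\in U,\qquad V=U\oplus\spn\{\tilde u_i:i\in I\}\oplus\R\,o_* .
\end{equation}

\medskip
\noindent\emph{Step 2: an identity away from $p$.}
On the half-space $q_*>0$, every element of $U$ is affine in $q_*$ with a constant slope. The slope is $0$ for $\kappa_i$ and $-1$ for $\omega$. Fix the other inputs so that $Z_*>0$. By \eqref{split}, the function $g$ has the same kink in $q_*>0$ as $o_*$. Therefore $\omega-\sum_i\tilde u_i=Z_*-q_*$ for all $q_*\ge0$.

Consider the convex set
$$Y=\Big\{t=0,\ \ 0\le q_*<w-\sum_j(x_j+w)^+\Big\}.$$
On $Y$ we have $x<0$, and the pre-activations of both $g$ and $o_*$ are positive. Subtracting them and using \eqref{split}, we find $\kappa\in U$ such that
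\begin{equation}\label{identity}
\sum_{i\in I}\big((t_i+\kappa_i)^+-t_i^+\big)=\kappa
\end{equation}
on a neighbourhood of $Y$ in the whole input space.

\medskip
\noindent\emph{Step 3: each $\kappa_i$ is a linear form in $h$.}
For $H\in\cH$ choose a defining form $\ell_H$ with $\ell_H(p)<0$. As $\kappa_i$ vanishes near $p$, we can write
$$\kappa_i=\sum_{H\in\cH}c_{iH}\,\ell_H^++\sum_{a\in T}c_{ia}\,o_a .$$
Let $\cH_1$ consist of those $H$, other than the hyperplanes $x_j=0$, for which some $c_{iH}$ is nonzero. Suppose that $\cH_1$ is nonempty.

Let $Y^\circ$ be the relatively open part of $Y$ on which $Z_a<q_a^+$ for all $a\in T$. The functions $o_a$ with $a\in T$ vanish near it. It is path-connected, since one can first raise these $q_a$ as far as needed and then move within $Y$. It also meets every member of $\cH$ except the hyperplanes $x_j=0$. For $q_a=0$ with $a\in T$, take $b$ very negative and use \eqref{bonus}. For the other hyperplanes, take the $q_a$ with $a\in T$ large.

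Follow a generic path in $Y^\circ$ from a point near $p$ until it first meets a member $H$ of $\cH_1$. Call the meeting point $y$. It lies on no other member of $\cH$, and $\kappa_i=c_{iH}\ell_H^+$ near $y$ for every $i$. On the side $\ell_H>0$, the right-hand side of \eqref{identity} is affine near $y$. The forms $t_i$ and $\ell_H$ are independent and vanish at $y$. So if $c_{iH}\ne0$, the hyperplane $t_i+c_{iH}\ell_H=0$ enters this side, and it is a kink of exactly one term on the left of \eqref{identity}. This contradiction shows that $\cH_1$ is empty.

Now fix $a\in T$. By \eqref{positive} there is a point $y\in Y$, on no member of $\cH$, with $q_a=Z_a>0$ and with $q_{a'}>Z_{a'}^+$ for the other $a'\in T$. Near $y$ use $\zeta=Z_a-q_a$ as a coordinate in place of $q_a$. On the side $\zeta>0$ we have $\kappa_i=c_{ia}\zeta$, while $\kappa$ is an affine function plus a combination of the $t_i^+$. If $c_{ia}\ne0$, the kink along $t_i+c_{ia}\zeta=0$ again contradicts \eqref{identity}.

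Only the terms $x_j^+$ remain in $\kappa_i$. Thus there are real linear forms $v_0,\dots,v_k$ with
$$\tilde u_i=\big(t_i-v_i(h)\big)^+ .$$

We can now prove the last claim of the theorem. Fix $x\ge0$ and let $t_i$ vary in a bounded interval around $l(x)$, with $r_i$ and all $q_a$ large. By \eqref{split}, an element of $V$ can have a kink on this interval only at $t_i=v_i(x)$. Hence $(t_i-l(h))^+\in V$ implies $l=v_i$. Applied to the outputs $u_1,\dots,u_n$, this gives $v_j=h_j$ for $1\le j\le n$.

\medskip
\noindent\emph{Step 4: the forms pass the tests.}
Fix $a\in T$ and put $\tilde Z_a=L_a(\tilde u)-M_a+B$. Let $V^a$ be the span of $E$, the $\tilde u_i$, and the $o_{a'}$ with $a'\in A\setminus\{a\}$. Then $V=V^a\oplus\R\,o_a$. Let $z^+$ be the first neuron of $\N$ that is not in $V^a$. We have
$$z\in V^a,\qquad z^+=c\,o_a+\psi,\qquad c\ne0,\quad\psi\in V^a .$$
On $q_a>0$ we can write $z=\varphi+\lambda q_a$, where $\lambda$ is a constant and $\varphi\in V^a$ does not depend on $q_a$. The kink of $o_a$ forces $\lambda\ne0$. After rescaling $z$, and changing $c$ and $\psi$ accordingly, we may assume $\lambda=-1$.

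Both $z^+$ and $o_a$ vanish for large $q_a$, and $\psi$ is affine in $q_a$ on $q_a>0$. Hence $\psi=0$ there, and $(\varphi-q_a)^+=c\,(Z_a-q_a)^+$ for all $q_a>0$. It follows that
\begin{equation}\label{pospart}
\varphi^+=Z_a^+ .
\end{equation}

We claim that $\delta=\varphi-\tilde Z_a$ is zero. By \eqref{pospart}, it vanishes wherever $Z_a>0$ and $\tilde u=u$. Since $\delta\in V^a$ does not depend on $q_a$, it has the form
$$\delta=\delta_1(x,w,b)+\delta_2(t,r,s)+\sum_i\alpha_i\tilde u_i+\sum_{a'\ne a}\big(\beta_{a'}o_{a'}+\gamma_{a'}(q_{a'})\big).$$
Here $\delta_1$, $\delta_2$ and the $\gamma_{a'}$ lie in $E$, and we put the constant term into $\delta_1$.

On the region in \eqref{positive} we have $\tilde u=u=t^+$, so $\delta$ vanishes there for all $q$. Varying $q_{a'}$ shows that $\beta_{a'}=0$ and $\gamma_{a'}=0$. The homogeneous function $\delta_2+\sum_i\alpha_it_i^+$ is then constant near the origin, and so it is zero. No hyperplane $t_i=0$ belongs to $\cH$. Hence all $\alpha_i$ vanish and $\delta_2=0$.

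Next fix any $(x,w,b)$. Take $t=-R\one$ with $R$ large, and choose $(r,s)$ minimizing $M_a$. Then $\tilde u=u=0$, and $Z_a\ge R+B>0$ by \eqref{mhat}. So $\delta_1(x,w,b)=0$, which proves the claim.

By \eqref{pospart}, we now know that $\tilde Z_a\le0$ wherever $Z_a\le0$. Take $x\ge0$, $b=0$, $t\ge0$, and $(r,s)$ minimizing $M_a$. Since $v^0$ is a solution, $Z_a=L_a(u)-m_a(t)\le0$ at this point. Therefore
$$L_a\big((t-v(x))^+\big)\le m_a(t).$$
This holds for all $a\in T$, $t\ge0$ and $x\ge0$. By Lemma \ref{tests}, the forms $v_i$ are nonnegative on the orthant, $v_0=K\sum_{i\ge1}v_i$, and $\rho(v(x))=0$. So $v$ is a solution, and \eqref{split} together with Lemma \ref{same} gives $V=V(\N(v))$.

\medskip
\noindent\emph{Step 5: the coefficients lie in $\Lambda$.}
Let $V_\Lambda$ be the $\Lambda$-module generated by $1$, the inputs, and the original neurons of $\N$. It contains the outputs, and the affine pieces of its elements have slopes in $\Lambda$.

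Put $\sigma=w-q_*-\sum_jt_j^+$. The derivative of any $\varphi\in V$ at $p$ has the form
$$\varphi'=\text{linear}+\sum_j\alpha_j(\varphi)\,t_j^++\beta(\varphi)\,\sigma^+,$$
where $\alpha_j(\varphi)$ and $\beta(\varphi)$ are the coefficients of $\tilde u_j$ and $o_*$ in \eqref{split}. The number $\beta(\varphi)$ is the jump of $\partial\varphi'/\partial w$ at every point of the surface $\sigma=0$.

Fix $i\in I$ and let $J$ be the $\Lambda$-module $\alpha_i(V_\Lambda)$. We show by induction on the neurons that $\beta(V_\Lambda)\subset J$. Let $z^+$ be a neuron with $\beta(z)\in J$. If $z(p)\ne0$, or if $z'$ is nonzero somewhere on $\sigma=0$, then $\beta(z^+)$ is $0$ or $\beta(z)$. Otherwise $z'=\gamma\sigma+\beta(z)\sigma^+$, where $\gamma=-\alpha_i(z)\in J$. The slopes of $z'$ in $w$ on the two sides of $\sigma=0$ are $\gamma$ and $\gamma+\beta(z)$. Each slope of $(z')^+$ is one of these or zero. So $\beta(z^+)\in J$ in all cases.

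Since $\beta(o_*)=1$, some $\varphi\in V_\Lambda$ has $\alpha_i(\varphi)=1$. Take a generic point of the hyperplane $t_i=v_i(x)$ with $x>0$ and all $q_a$ large. There the gradient of $\varphi$ jumps by the gradient of $t_i-v_i(x)$. Hence the coefficients of $v_i$ lie in $\Lambda$.
\end{proof}

\begin{definition}
The problem $\Min(\Lambda)$ asks, for a network with integer coefficients and a number $S$, whether there is an equivalent network over $\Lambda$ of size at most $S$. The problem $\Uniq$ asks, for a network with integer coefficients, whether every equivalent real network of at most the same size has the same feature space.
\end{definition}

\begin{theorem}\label{main}
Let $\Lambda$ be any subring of $\R$.
\begin{itemize}
\item[(1)] The problems $\Min(\Lambda)$ and $\Lin(\Lambda)$ reduce to each other in polynomial time. Hardness holds already for the question whether one neuron can be saved.
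\item[(2)] The problem $\Uniq$ and the complement of $\Lin(\R)$ reduce to each other in polynomial time. Hardness holds already for networks that are known to be minimal.
\end{itemize}
In both parts the hard instances have one output, no biases, and depth at most four. The competing networks are unrestricted.
\end{theorem}

\begin{proof}
We begin with the reductions to linear sentences. In $\Min(\Lambda)$ we may assume that $S$ is less than the size of the given network. Quantify existentially over the coefficients of a network of size $S$ with all forward connections. Quantify universally over the input and over one real variable for each neuron of the two networks. The formula says that if these variables satisfy the equations $g_i=z_i^+$, then the outputs agree. Each such equation is a Boolean combination of inequalities that are affine in the universal variables. So this is a linear sentence of polynomial length.

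For the complement of $\Uniq$ we add the condition that the two feature spaces differ. This happens if and only if some linear combination of point evaluations vanishes on one of the spaces but not on some neuron of the other. For networks of size at most $S$ on $\R^d$, at most $d+S+2$ points are needed. We quantify existentially over these points, the values of the neurons at them, and the coefficients of the combination.

Conversely, let a linear sentence be given. Form the system of Proposition \ref{forms} and the integer network $\N(v^0)$, which has size $S$ and depth at most three. Add the neuron $(t_k-x_1^+)^+$ as a further output. We obtain a network of size $S+1$, and we call its function $f^\dagger$.

If the sentence is true over $\Lambda$, there is a solution $v$ over $\Lambda$ with $v_k=h_1$. By Lemma \ref{same} the network $\N(v)$ computes $f$, and its neuron $u_k$ is the additional output. So $\size_\Lambda(f^\dagger)\le S$. If $\size_\Lambda(f^\dagger)\le S$, then Theorem \ref{rigid} gives a solution over $\Lambda$ with $v_k=h_1$, and the sentence is true over $\Lambda$. Lemma \ref{scalar}(1) now reduces to one output, at the cost of one more layer. This proves (1).

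For (2), apply Theorem \ref{rigid} with $\Lambda=\R$. The network $\N(v^0)$ is minimal, and the feature spaces of the minimal networks for $f$ correspond bijectively to the solutions. So there is exactly one such space if and only if the sentence is false over $\R$. By Lemma \ref{scalar}(2), the same holds for the one-output function $F$ built from $f$. Indeed, each feature space for $F$ is obtained from one for $f$ by adding the functions $y_{cl}$ and $(y_{cl}+f_l)^+$, and the latter space is recovered as the features that do not depend on $y$.
\end{proof}

For the next corollary we use three known facts. Sentences over the reals with a bounded number of quantifier alternations can be decided in polynomial space \cite{renegar}. Every recursively enumerable set of integers is Diophantine \cite{mat}. The ring $\Z$ is Diophantine in $\Z[1/N]$ for every positive integer $N$; this goes back to J.~Robinson, see \cite{poonen}.

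\begin{corollary}\label{cor}
\begin{itemize}
\item[(1)] $\Min(\Lambda)$ is $\Sigma_2^p$-hard for every $\Lambda$. Unless the polynomial hierarchy collapses, it cannot be solved in polynomial time even with an oracle for $\mathrm{NP}$.
\item[(2)] $\Min(\R)$ is $\exists\R$-hard, and $\Uniq$ is both $\Pi_2^p$-hard and $\forall\R$-hard. Both problems lie in $\mathrm{PSPACE}$.
\item[(3)] $\Min(\Z)$ and $\Min(\Z[1/N])$ are undecidable, even for networks whose size and input dimension are bounded by a suitable constant.
\item[(4)] $\Min(\Q)$ is decidable if and only if Hilbert's tenth problem over $\Q$ is decidable.
\end{itemize}
\end{corollary}

\begin{proof}
Parts (1) and (2) follow from Theorem \ref{main} and Example \ref{ex}. For (3), the facts above give a fixed polynomial $P$ for which the truth of $\exists\theta\in\Lambda^m\,P(c,\theta)=0$ is undecidable as the integer $c$ varies. In our reduction, $c$ enters only through the weights, so the numbers of inputs and neurons stay bounded. For (4), a Diophantine equation is a linear sentence. Conversely, the Tarski--Seidenberg theorem effectively removes the universal quantifiers from a linear sentence. The remaining inequalities become Diophantine conditions over $\Q$ by the four-square theorem.
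\end{proof}

\begin{remark}
The hardness statements for $\Min(\Lambda)$ also apply to ordinary layered networks on the cube $[-1,1]^d$, if one counts the \emph{unstable} units, namely those whose input takes values on both sides of the threshold on the cube. Indeed, the linear units in Remark \ref{layered} can be given very negative integer thresholds, and they are then stable. Conversely, substituting for the stable units turns a layered network with $S$ unstable units into a network of size $S$ with the same function on the cube. Our hard instances are positively homogeneous. So taking derivatives at the origin gives a network over $\Lambda$, of no larger size, that computes the given function everywhere.
\end{remark}

\section{Conclusion and Further Study}

We have shown that deciding the smallest size of a ReLU network equivalent to a given one is the same problem as deciding linear sentences over the ring of weights. Over the reals, quantifier elimination solves it, as proposed in \cite{vc} for a fixed architecture, and the alternation of quantifiers cannot be avoided unless standard complexity classes coincide. Over the integers or the binary fractions no algorithm solves it. In particular, since equivalence is decidable, no computable function of a network bounds the weights needed in its smallest integer equivalent.

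Our measure of size charges only for nonlinear neurons. We have not proved the corresponding theorem for strictly layered networks in which every unit is counted, including those that merely pass a value forward. Likewise, Theorem \ref{main}(2) concerns the span of the hidden features, and it does not classify identifiability of the individual weights up to permutation and scaling.

The reduction distinguishes sizes that differ by one neuron. It would be interesting to know whether approximating the smallest size within a constant factor is still $\Sigma_2^p$-hard. An approach along our lines would need a version of Theorem \ref{rigid} that tolerates a fraction of spare neurons.

\begin{thebibliography}{99}

\bibitem{katz} G.~Katz, C.~Barrett, D.~Dill, K.~Julian and M.~Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. In \emph{CAV}, 2017.

\bibitem{serra} T.~Serra, A.~Kumar and S.~Ramalingam. Lossless compression of deep neural networks. In \emph{CPAIOR}, 2020.

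\bibitem{vc} D.~Valluri and R.~Campbell. On the space of coefficients of a feed forward neural network. arXiv:2109.03362, 2021.

\bibitem{pl} M.~Phuong and C.~H.~Lampert. Functional vs.\ parametric equivalence of ReLU networks. In \emph{ICLR}, 2020.

\bibitem{glr} E.~Grigsby, K.~Lindsey and D.~Rolnick. Hidden symmetries of ReLU networks. In \emph{ICML}, 2023.

\bibitem{zb} Y.~Zhang and H.~B\"olcskei. Complete identification of deep ReLU networks through {\L}ukasiewicz logic. arXiv:2602.00266, 2026.

\bibitem{gm} M.~Grillo and G.~Mont\'ufar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.

\bibitem{ggm} J.~M.~Gegenfurtner, M.~Grillo and G.~Mont\'ufar. The symmetries of three-layer ReLU networks. arXiv:2605.18319, 2026.

\bibitem{two} F.~Brunck, C.~Hertrich, K.~Ruess, J.~Stade and A.~Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

\bibitem{wurm} A.~Wurm. Robustness verification in neural networks. In \emph{CPAIOR}, 2024.

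\bibitem{far} M.~Farrugia-Roberts. Proximity to losslessly compressible parameters. arXiv:2306.02834, 2023.

\bibitem{akm} M.~Abrahamsen, L.~Kleist and T.~Miltzow. Training neural networks is $\exists\R$-complete. In \emph{NeurIPS}, 2021.

\bibitem{bert} D.~Bertschinger, C.~Hertrich, P.~Jungeblut, T.~Miltzow and S.~Weber. Training fully connected neural networks is $\exists\R$-complete. In \emph{NeurIPS}, 2023.

\bibitem{ms} A.~R.~Meyer and L.~J.~Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. In \emph{Symposium on Switching and Automata Theory}, 1972.

\bibitem{umans} C.~Umans. The minimum equivalent DNF problem and shortest implicants. \emph{J.~Comput.\ System Sci.}, 63, 2001.

\bibitem{bu} D.~Buchfuhrer and C.~Umans. The complexity of Boolean formula minimization. \emph{J.~Comput.\ System Sci.}, 77, 2011.

\bibitem{shitov} Y.~Shitov. How hard is the tensor rank? arXiv:1611.01559, 2016.

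\bibitem{znl} L.~Zhang, G.~Naitzat and L.-H.~Lim. Tropical geometry of deep neural networks. In \emph{ICML}, 2018.

\bibitem{rmk} G.~Roeder, L.~Metz and D.~P.~Kingma. On linear identifiability of learned representations. In \emph{ICML}, 2021.

\bibitem{renegar} J.~Renegar. On the computational complexity and geometry of the first-order theory of the reals, I--III. \emph{J.~Symbolic Comput.}, 13, 1992.

\bibitem{mat} Yu.~V.~Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{poonen} B.~Poonen. Hilbert's tenth problem and Mazur's conjecture for large subrings of $\Q$. \emph{J.~Amer.\ Math.\ Soc.}, 16, 2003.

\end{thebibliography}

\end{document}
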